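\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\Rad}{\mathfrak R_n}
\newcommand{\Rbar}{\overline{\mathfrak R}_n}
\newcommand{\one}{\mathbf 1}

\title{The Price of In-Sample Nuisance Estimation\\ in Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives high-probability regret bounds for empirical risk minimization (ERM) when the loss involves a nuisance function fit on the same sample. \citet{vdl2026} obtained the oracle rate in this setting for product-structured losses, smooth convex optimization classes, and nuisance classes of Donsker type. We show that the cost of reusing the sample is governed by a \emph{directional critical radius}, which tests the nuisance class against one direction of the optimization class at a time. This cost is never of larger order than the earlier nuisance term. It is also at most a constant times the squared worst-case Rademacher complexity of the nuisance class, with no smoothness, convexity, or product structure. Oracle rates follow for arbitrary bounded optimization classes when the nuisance class has a finite uniform entropy integral. For Sobolev classes they persist beyond the Donsker regime, down to a threshold that we determine exactly.

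We also give lower bounds over in-sample nuisance estimators. For every distribution, convex optimization class, and nuisance class, the directional radius is attained on a one-dimensional submodel up to a logarithmic factor, unless it is already nearly parametric. The distribution-free bound is attained up to constants for every nuisance class.
\end{abstract}

\setcounter{tocdepth}{2}
\renewcommand{\contentsname}{Table of contents}
\tableofcontents

\section{Introduction}

Many procedures in causal inference and missing-data analysis have two stages. A nuisance function is estimated by some $\hat g$ in a class $\G$, and then $\hat f_n$ is chosen to minimize $P_n\ell_{\hat g}(\cdot,f)$ over a class $\F$. Write $R(f;g):=P\ell_g(\cdot,f)$, and let $\hat f_0$ minimize $R(\cdot\,;\hat g)$. The statistical error of the second stage is the \emph{regret}
\[
\Reg(\hat f_n;\hat g):=R(\hat f_n;\hat g)-R(\hat f_0;\hat g).
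\]
If $\hat g$ comes from an independent sample, the usual theory bounds the regret by the oracle rate $\delta_n^2$, where $\delta_n$ is the critical radius of $\F$ \citep{bbm2005,fs2023}. We ask how much is lost when both stages use the same observations.

Our starting point is Theorem~9 of \citet{vdl2026}, the main new result of that paper. It concerns a convex class $\F$ and a Lipschitz loss of the form $m_1(z,f)m_2(z,g)+r_1(z,f)+r_2(z,g)$. Under the interpolation inequality $\|f-f'\|_\infty\lesssim\|f-f'\|^{1-1/(2\beta)}$ on $\F$, it states that, with high probability,
\begin{equation}\label{eq:old}
\|\hat f_n-\hat f_0\|^2\ \lesssim\ \delta_n^2+\bigl\{\delta_{n,\G}^2+\delta_{n,\G}\,\varepsilon_{\rm nuis}\bigr\}^{4\beta/(2\beta+1)}.
\end{equation}
Here $\delta_{n,\G}$ is the critical radius of $\mathrm{star}(\G-\G)$, $\varepsilon_{\rm nuis}$ bounds the $L^2$ error of $\hat g$, and both radii must be at least of order $(\log\log n/n)^{1/2}$. The oracle rate is deduced when $\delta_n\asymp n^{-\beta/(2\beta+1)}$ and the Donsker-type condition $\delta_{n,\G}\vee\varepsilon_{\rm nuis}=O(n^{-1/4})$ holds. Without smoothness one has only $\beta=1/2$, and \eqref{eq:old} is no better than the rate for learning the nuisance itself.

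Our main result, Theorem~\ref{thm:main}, replaces the nuisance term in \eqref{eq:old} by the square of a \emph{directional critical radius} $\rho_n$. This radius is built from the Rademacher complexities of the classes $\{ug:g\in\G\}$, in which the direction $u$ is held fixed. It satisfies
\[
\rho_n^2\lesssim\bigl\{\delta_{n,\G}^2+\delta_{n,\G}\,\varepsilon_{\rm nuis}\bigr\}^{4\beta/(2\beta+1)}
\qquad\text{and}\qquad
\rho_n^2\lesssim\Rbar(\G)^2,
\]
where $\Rbar(\G)$ is the largest Rademacher complexity of $\G$ over all distributions. The first inequality holds in the setting of \eqref{eq:old}. The second holds for every $\F$, and it gives polynomially faster rates in standard problems; see Table~\ref{tab:rates}.

\begin{table}[h]
\centering\small
\caption{Error bounds without sample splitting, under a uniform design. The indices $\beta>1/2$ and $\gamma$ denote smoothness divided by dimension. See Examples~\ref{ex:mono}--\ref{ex:threshold}.}
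\label{tab:rates}
\begin{tabular}{|llll|}
\hline
Class $\F$ & Class $\G$ & Bound \eqref{eq:old} & This paper\\
\hline
Monotone & H\"older, $\frac12<\gamma<1$ & $n^{-2\gamma/(2\gamma+1)}$ & $n^{-2/3}$ (oracle)\\[2pt]
Sobolev, index $\beta$ & H\"older, $\frac{\beta}{2\beta+1}\le\gamma<\frac12$ & $n^{-4\beta\gamma/(2\beta+1)}$ & $n^{-2\beta/(2\beta+1)}$ (oracle)\\[2pt]
Sobolev, index $\beta$ & H\"older, $\gamma<\frac{\beta}{2\beta+1}$ & $n^{-4\beta\gamma/(2\beta+1)}$ & $n^{-2\gamma}$ (sharp)\\[2pt]
\hline
\end{tabular}
\end{table}

Our second aim is to show that these bounds have the right form. Theorem~\ref{thm:lower} is a converse for each distribution and each pair of classes with $\F$ convex. It implies that a nuisance class can always be reused at no cost in rate if and only if $\Rbar(\G)=O(n^{-1/2})$. It also shows that the exponent in \eqref{eq:old} is optimal among bounds that see $\G$ only through $\delta_{n,\G}$ and $\varepsilon_{\rm nuis}$. A different complexity measure is therefore needed to improve it.

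\paragraph{Scope and intent.}
We treat bounded classes and Lipschitz losses. The upper bounds hold for every estimator $\hat g$ with values in $\G$. The lower bounds concern the worst such estimator, and a particular estimator may do better. Our regret bound multiplies $\delta_n^2$ by a factor $\Lambda_n$, which is bounded for the usual nonparametric classes and is at most logarithmic in general. Proposition~\ref{prop:factors} shows that such a factor is unavoidable, and that \eqref{eq:old} also needs it in its stated generality. It is absent from our bound on the distance to the target parameter.

\paragraph{Related work.}
Sample splitting and cross-fitting are studied by \citet{dml2018} and \citet{fs2023}. For scalar parameters, Donsker conditions are the classical alternative \citep{vw2007}. For function-valued parameters, in-sample nuisances have been handled for particular estimators by \citet{kennedy2017}, \citet{westling2020}, and \citet{ep2024}. The closest general result we know is \eqref{eq:old}. Bounds for product processes are available for subgaussian classes \citep{mendelson2016}, and when one factor has a finite sup-norm entropy integral (\citealp{vdg2014}; \citealp[Appendix~C.2]{vdl2026}).

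Our proof chains over one class and treats each link as a supremum over the other. This idea is from the Gaussian chain rule of \citet{maurer2016chain}, extended to Rademacher averages by \citet{cr2023}. Their method can be used to obtain a distribution-free version of our maximal inequality. However, the Rademacher chain rule pays for a worst-case difference quotient over an auxiliary set that need not lie in the class. To recover the nuisance term of \eqref{eq:old}, and to obtain a converse for each problem, we need links that are dominated by differences of elements of $\F$. We construct them from the partition theorem of \citet{bm2022}, which rests on \citet{bl2014}. The truncation of the links and the treatment of the remainder follow \citet{talagrand2021} and \citet{gz1984}. Lower bounds through one-dimensional submodels are in the tradition of \citet{dl1991}.

\paragraph{Organization.}
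Section~\ref{sec:prelim} fixes notation and conditions. Section~\ref{sec:blueprint} motivates and defines the directional radius. Section~\ref{sec:upper} gives the regret theorem, tools for applying it, and examples. Section~\ref{sec:lower} contains the lower bounds. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup and notation}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $P$ on $\mathcal Z$ and empirical measure $P_n$. The norms of $L^2(P)$, $L^2(P_n)$, and $L^\infty(P)$ are $\|\cdot\|$, $\|\cdot\|_n$, and $\|\cdot\|_\infty$. The classes $\F$ and $\G$ consist of measurable functions from $\mathcal Z$ to $[0,1]$; other bounded ranges reduce to this one by rescaling. Both classes may depend on $n$. We make the customary assumptions that suprema can be computed over countable subclasses and that minimizers exist and are measurable. Constants $C$, $c$ and those hidden in $\lesssim$ are universal, except where stated and in the examples, where they may depend on smoothness and dimension.

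With independent random signs $\epsilon_i$, put $P_n^\epsilon h:=n^{-1}\sum_i\epsilon_ih(Z_i)$ and
\[
\Rad(\mathcal H):=\E\sup_{h\in\mathcal H}P_n^\epsilon h,
\qquad
\Rad(\mathcal H,\delta):=\Rad(\{h\in\mathcal H:\|h\|\le\delta\}).
\]
Let $\Rbar(\mathcal H)$ be the supremum of $\Rad(\mathcal H)$ over all choices of the law of the observations. The set of \emph{directions} is
\[
\U:=\mathrm{star}(\F-\F)=\{t(f-f'):f,f'\in\F,\ t\in[0,1]\}.
\]
Throughout, $\delta_n\ge n^{-1/2}$ is any number with $\Rad(\U,\delta_n)\le\delta_n^2$. Since $\U$ is star-shaped,
\begin{equation}\label{eq:star}
\Rad(\U,r)\le\delta_nr\qquad\text{for all }r\ge\delta_n.
\end{equation}

The loss is $\ell_g(z,f):=\ell(z,f(z),g(z))$, where $\ell:\mathcal Z\times[0,1]^2\to\mathbb R$. The estimator $\hat g$ is an arbitrary random element of $\G$, and $\hat f_n$, $\hat f_0$, and $\Reg$ are as in the introduction. We fix a deterministic $f_0\in\F$, to be thought of as the risk minimizer under the true nuisance.

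\subsection{Conditions on the loss}

We use two conditions, with constants $0<\kappa\le L<\infty$.

\begin{enumerate}[label=\bfseries A\arabic*),ref=A\arabic*,series=cond]
\item\label{A1} (Lipschitz loss with bounded interaction.) For all $z$ and all $a,a',b,b'\in[0,1]$,
\begin{align*}
|\ell(z,a,b)-\ell(z,a',b)|&\le L|a-a'|,\\
|\ell(z,a,b)-\ell(z,a',b)-\ell(z,a,b')+\ell(z,a',b')|&\le L|a-a'|\,|b-b'|.
\end{align*}
\item\label{A2} (Quadratic growth.) For all $f\in\F$, $\ R(f;\hat g)-R(\hat f_0;\hat g)\ge\kappa\|f-\hat f_0\|^2$.
\end{enumerate}

Condition~\ref{A2} is the curvature condition of \citet{vdl2026}, without convexity of $\F$. Condition~\ref{A1} covers the product losses behind \eqref{eq:old}: if $m_1,m_2,r_1$ are pointwise $L_0$-Lipschitz and $|m_2|\le B$, it holds with $L=L_0(1+B)\vee L_0^2$. (Boundedness of $m_2$ is also used in the proof of \eqref{eq:old}.) It further covers losses that are not finite sums of products, such as the logistic loss $\log(1+e^{a+b})-y(a+b)$ with an estimated offset $b$.

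\section{Proof blueprint}\label{sec:blueprint}

\subsection{Warm-up: a single direction}

Because $\hat f_n$ minimizes the empirical risk, we have the basic inequality
\begin{equation}\label{eq:basic}
\Reg(\hat f_n;\hat g)\le(P_n-P)\{\ell_{\hat g}(\cdot,\hat f_0)-\ell_{\hat g}(\cdot,\hat f_n)\}.
\end{equation}
Suppose for a moment that $\F$ is a segment $\{f_0+tu:t\in[0,1]\}$ and that the loss is $(f-g)^2$. The nuisance then enters the right-hand side through $(P_n-P)(u\hat g)$. For an independent $\hat g$, this is of order at most $\|u\|/\sqrt n$. For an in-sample $\hat g$, it is controlled by the \emph{directional complexity}
\[
D_n(u):=\Rad(\{ug:g\in\G\})=\E\sup_{g\in\G}P_n^\epsilon(ug).
\]
The functional $D_n$ is a seminorm on bounded functions. By the contraction inequality (Lemma~\ref{lem:tools}) and the bound $|g|\le1$,
\begin{equation}\label{eq:D}
D_n(w)\le D_n(w')\ \text{ if }|w|\le|w'|,
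\qquad D_n(w)\le\|w\|_\infty\Rad(\G),
\qquad D_n(w)\le P|w|.
\end{equation}
Balancing $D_n(u)$ against the curvature in the least favorable direction leads to
\[
\omega_n(r):=\sup\{D_n(u):u\in\U,\ \|u\|\le r\},
\qquad
\rho_n^\circ:=\inf\{r>0:\omega_n(r)\le r^2\}.
\]
The nuisance term in \eqref{eq:old} corresponds to estimating $\omega_n$ by the second inequality in \eqref{eq:D}. That inequality is tight when all the complexity of $\G$ sits where $|u|$ is largest, which is not the case for most familiar classes.

\subsection{From one direction to all directions}

In $\omega_n$ the supremum over $u$ is outside the expectation, whereas ERM chooses its direction after seeing the data. To bridge this gap we write each direction as a sum of truncated links, plus a remainder that is small in $L^1(P_n)$. Each link comes from a deterministic finite list. The mean of its supremum over $\G$ is controlled by $D_n$, and the deviations from these means add up to a term of oracle size.

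It remains to add the means over the truncation levels. For $t\in(0,1]$, define
\[
\omega_n(r,t):=\sup\bigl\{D_n(|u|\wedge t):\ u\in\U,\ \|u\|\le r,\ \bigl\||u|\wedge t\bigr\|\le r\sqrt t\bigr\},
\]
so that $\omega_n(r,1)=\omega_n(r)$. The \emph{directional critical radius} is
\[
\rho_n:=\inf\{r>0:\Omega_n(r)\le r^2\},
\qquad\text{where}\quad
\Omega_n(r):=\int_0^1\omega_n(r,t)\,\frac{dt}{t}.
\]

\begin{lemma}[Scaling of the directional complexity]\label{lem:scaling}
The maps $t\mapsto\omega_n(r,t)/t$ and $r\mapsto\Omega_n(r)/r^2$ are nonincreasing, and
\[
\rho_n^\circ\ \le\ \rho_n\ \le\ 2\rho_n^\circ\log(e/\rho_n^\circ),
\]
where the right-hand side is read as zero if $\rho_n^\circ=0$.
\end{lemma}

\section{Regret via directional complexity}\label{sec:upper}

\subsection{A general high-probability regret theorem}

The chaining argument outlined above gives the following inequality, which is our main technical step.

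\begin{theorem}[Local maximal inequality with a free nuisance]\label{thm:max}
Assume \ref{A1}. For all $f^\circ\in\F$ and $r\ge\delta\ge\delta_n$,
\[
\E\sup_{\substack{f\in\F,\ g\in\G\\ \|f-f^\circ\|\le r}}
P_n^\epsilon\{\ell_g(\cdot,f)-\ell_g(\cdot,f^\circ)\}
\ \le\ CL\,\frac r\delta\,\bigl\{\delta^2+\Omega_n(\delta)\bigr\}.
\]
\end{theorem}

The center $f^\circ$ here is deterministic, while the center $\hat f_0$ in \eqref{eq:basic} is random. We account for this through
\[
\Lambda_n:=\min\left\{\log\Bigl(e+\frac{\|\hat f_0-f_0\|}{\delta_n}\Bigr),\ \ 1+\frac{\log N(\delta_n,\F,L^2(P))}{n\delta_n^2}\right\},
\]
where $N$ denotes the covering number. Thus $\Lambda_n=O(1)$ if $\|\hat f_0-f_0\|=O(\delta_n)$. It is also $O(1)$, for every $\hat g$, if $\log N(\delta_n,\F,L^2(P))=O(n\delta_n^2)$. The latter holds for H\"older, Sobolev, and monotone classes at their usual critical radii.

\begin{theorem}[Regret bound without sample splitting]\label{thm:main}
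Assume \ref{A1} and \ref{A2}. For every $\eta\in(0,1)$ there is an event of probability at least $1-\eta$, not depending on the choice of $\hat g$, on which
\begin{align}
\Reg(\hat f_n;\hat g)&\le\frac{CL^2}{\kappa}\left[\Lambda_n\delta_n^2+\rho_n^2+\frac{\log(1/\eta)}n\right],\label{eq:main}\\
\|\hat f_n-f_0\|^2&\le5\|\hat f_0-f_0\|^2+\frac{CL^2}{\kappa^2}\left[\delta_n^2+\rho_n^2+\frac{\log(1/\eta)}n\right].\label{eq:target}
\end{align}
\end{theorem}

By \ref{A2}, dividing \eqref{eq:main} by $\kappa$ bounds $\|\hat f_n-\hat f_0\|^2$. The term $\|\hat f_0-f_0\|^2$ in \eqref{eq:target} is the approximation error caused by the nuisance. It is equally present under sample splitting, and it is of higher order for orthogonal losses under the conditions of \citet{fs2023}. Up to constants, \eqref{eq:target} is therefore the sample-splitting bound plus the single term $\rho_n^2$.

\begin{remark}[Localizing the nuisance class]\label{rem:local}
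If $\hat g$ lies in a deterministic set $\G'\subset\G$ with probability at least $1-\eta$, we may apply the theorem to $\G'$. Its conclusions then hold with probability at least $1-2\eta$, with $\rho_n$ computed from $\G'$.
\end{remark}

\begin{remark}[Several nuisance components]
Suppose $g=(g^1,\dots,g^k)$ with $g^j\in\G^j$, and \ref{A1} holds with the Euclidean norm of $b-b'$. Theorems~\ref{thm:max} and~\ref{thm:main} remain true with $D_n(w):=\sum_j\Rad(\{wg:g\in\G^j\})$. The only change is that the mean in \eqref{eq:link} below is bounded by the vector contraction inequality of \citet{maurer2016vector}, which costs a factor $\sqrt2$.
\end{remark}

\subsection{From directional complexity to rates}

To bound $\rho_n$ it suffices to bound $D_n(w)$ for one fixed weight $w$. This is the same calculation that arises for a scalar parameter. We begin with a bound that involves neither $P$ nor $\F$.

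\begin{corollary}[Distribution-free bound]\label{cor:free}
For every bounded $w$, $D_n(w)\le\sqrt{10}\,\|w\|\,\Rbar(\G)$. Consequently, for every $\F$,
\[
\Omega_n(r)\le7r\,\Rbar(\G)\qquad\text{and}\qquad\rho_n\le7\,\Rbar(\G).
\]
Under \ref{A1} and \ref{A2}, with probability at least $1-\eta$,
\[
\Reg(\hat f_n;\hat g)\le\frac{CL^2}\kappa\left[\Lambda_n\delta_n^2+\Rbar(\G)^2+\frac{\log(1/\eta)}n\right].
\]
\end{corollary}

The nuisance term is thus of oracle order as soon as $\Rbar(\G)\lesssim\delta_n$. If $\G$ has a finite uniform entropy integral, Dudley's bound gives $\Rbar(\G)=O(n^{-1/2})$. The nuisance term is then $O(1/n)$, whatever the class $\F$.

The next result uses the geometry of $\F$ together with information specific to $P$.

\begin{enumerate}[label=\bfseries A\arabic*),ref=A\arabic*,resume=cond]
\item\label{A3} (Interpolation.) For some $c_\infty\ge1$ and $\beta\ge1/2$, $\ \|f-f'\|_\infty\le c_\infty\|f-f'\|^{1-1/(2\beta)}$ for all $f,f'\in\F$.
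\end{enumerate}

\begin{corollary}[Bounds under interpolation]\label{cor:interp}
Assume \ref{A3}. Suppose that, for some $\theta\in[0,1]$, $D_n(w)\le B_n\|w\|^\theta\|w\|_\infty^{1-\theta}$ for all bounded $w$. Then, up to a constant depending on $c_\infty,\beta,\theta$,
\[
\rho_n^2\lesssim B_n^{\,4\beta/(2\beta+1-\theta)}.
\]
The hypothesis on $D_n$ holds in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\theta=0$ and $B_n=\Rad(\G)$;
\item $\theta=1-2/q$ and $B_n=Cn^{-1/2}\int_0^1\{1+\log N_{[\,]}(t,\G,L^q(P))\}^{1/2}dt$, where $2<q<\infty$ and $N_{[\,]}$ is the bracketing number;
\item $\theta=1$ and $B_n=\sqrt{10}\,\Rbar(\G)$.
\end{enumerate}
\end{corollary}

For $g_0\in\G$, the set $\G'=\{g\in\G:\|g-g_0\|\le\varepsilon_{\rm nuis}\}$ satisfies $\Rad(\G')\le\delta_{n,\G}(\delta_{n,\G}\vee\varepsilon_{\rm nuis})$, as in \eqref{eq:star}. By Remark~\ref{rem:local}, the nuisance term of \eqref{eq:old} is therefore the endpoint $\theta=0$ of Corollary~\ref{cor:interp}. Even at this endpoint we need no convexity, product structure, or iterated-logarithm lower bound on the radii.

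\subsection{Illustrative examples}

In both examples the loss satisfies \ref{A1} and \ref{A2} with fixed constants, and $\eta$ is fixed. We use standard entropy bounds; see \citet[Chapter~2.7]{vw1996} and \citet[Section~4]{vdl2026}.

\begin{example}[An optimization class without smoothness]\label{ex:mono}
Let $\F$ be the nondecreasing functions of a scalar covariate, as in isotonic regression. We may take $\delta_n\asymp n^{-1/3}$, and $\Lambda_n=O(1)$ because $\log N(t,\F,L^2(P))\lesssim1/t$. Corollary~\ref{cor:free} gives regret $O(n^{-2/3})$ whenever $\Rbar(\G)=O(n^{-1/3})$. This includes every class with a finite uniform entropy integral.

For a uniform covariate, \ref{A3} holds only with $\beta=1/2$, so the right-hand side of \eqref{eq:old} is at least $\delta_{n,\G}^2$. For a H\"older ball with index $\gamma\in(1/2,1)$, this is of the larger order $n^{-2\gamma/(2\gamma+1)}$.
\end{example}

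\begin{example}[Beyond Donsker nuisance classes]\label{ex:sobolev}
Among functions from $[0,1]^d$ to $[0,1]$, let $\F$ be those with Sobolev $W^{s,2}$-norm at most $2$, and $\G$ those with H\"older $C^{s'}$-norm at most $2$. Suppose $\beta:=s/d>1/2$ and $\gamma:=s'/d<1/2$. The sup-norm entropies at scale $t$ are $O(t^{-1/\beta})$ and $O(t^{-1/\gamma})$. Hence we may take $\delta_n\asymp n^{-\beta/(2\beta+1)}$, and $\Lambda_n=O(1)$. Dudley's integral truncated at $n^{-\gamma}$ gives $\Rbar(\G)\lesssim n^{-\gamma}$. By Corollary~\ref{cor:free},
\begin{equation}\label{eq:sob}
\Reg(\hat f_n;\hat g)\lesssim n^{-2\beta/(2\beta+1)}+n^{-2\gamma}.
\end{equation}
This is the oracle rate when $\gamma\ge\beta/(2\beta+1)$.

For comparison, take $P$ uniform and divide the cube into $\asymp n$ congruent cells. Let $\psi_k$ be a smooth bump of height one, rescaled to cell $k$. For small $c$, the class $\G$ contains every function $\frac12+cn^{-\gamma}\sum_k\pm\psi_k$. With probability bounded below, cell $k$ contains exactly one observation and $\psi_k\ge1/2$ at that point. Choosing the signs cell by cell gives
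\begin{equation}\label{eq:bumps}
\Rad(\G)\gtrsim n^{-\gamma}.
\end{equation}
These functions are within $O(n^{-\gamma})$ of one another, so also $\delta_{n,\G}^2\gtrsim n^{-\gamma}$. The right-hand side of \eqref{eq:old} is then at least of order $n^{-4\beta\gamma/(2\beta+1)}$, which exceeds both terms of \eqref{eq:sob} by a power of $n$. For instance, when $\beta=1$ and $\gamma=1/3$, the bound improves from $n^{-4/9}$ to the oracle rate $n^{-2/3}$.
\end{example}

\section{Lower bounds}\label{sec:lower}

\subsection{A converse for each problem}

We now attach to each $Z_i$ an independent random sign $\xi_i$, such as a randomized treatment. The functions in $\F$ and $\G$ ignore $\xi$, so their complexities do not change. For $f_0\in\F$ and $v:\mathcal Z\to[-1,1]$, consider the loss
\begin{equation}\label{eq:loss}
\ell((z,\xi),a,b):=\{a-f_0(z)\}^2+\{v(z)-2\xi b\}\{a-f_0(z)\}.
\end{equation}
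Up to a term free of $a$, this is least squares with pseudo-outcome $f_0-v/2+\xi g$. It has product structure and satisfies \ref{A1} with $L=5$. Its population risk does not depend on $g$, so any effect of the nuisance is due to reuse of the sample.

\begin{theorem}[Lower bound from a single direction]\label{thm:lower}
Let $P$ and $\G$ be arbitrary and let $\F$ be convex. Suppose $r\ge18n^{-1/2}$ and $\omega_n(r)>r^2$. There are $f_0,f_1\in\F$ and a $\G$-valued statistic $\hat g$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For a loss of the form \eqref{eq:loss}, ERM over the segment from $f_0$ to $f_1$ has $\Reg(\hat f_n;\hat g)\ge r^2/800$ with probability at least $1/2$.
\item There is a universal $c>0$ such that, if $\delta\ge\delta_n$ and $\delta^2+\Omega_n(\delta)\le cr^2$, then ERM over all of $\F$, with loss \eqref{eq:loss} and $v=0$, has $\Reg(\hat f_n;\hat g)=\|\hat f_n-f_0\|^2\ge\delta^2$ with probability at least $1/2$.
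\end{enumerate}
In both cases $\hat f_0=f_0$, and \ref{A2} holds with $\kappa=1$.
\end{theorem}

The radii $\delta_n$ and $\rho_n$ of $\F$ remain valid for every subclass of $\F$. When $\rho_n^\circ\ge36n^{-1/2}$, part~(i) applies with $r=\rho_n^\circ/2$. Any regret bound that is inherited by subclasses must then be at least of order $(\rho_n^\circ)^2$. By Lemma~\ref{lem:scaling}, our radius $\rho_n$ is within a logarithmic factor of this limit. For the distribution-free bound there is no gap.

\begin{corollary}[Which nuisance classes can be reused]\label{cor:iff}
For every $\G$ and $n$ with $\Rbar(\G)\ge36n^{-1/2}$, there are a law $P$, a one-dimensional class $\F$, a loss \eqref{eq:loss}, and an estimator $\hat g$ with $\kappa=1$, $\delta_n=n^{-1/2}$, $\Lambda_n=1$, and
\[
\Pr\bigl\{\Reg(\hat f_n;\hat g)\ge\Rbar(\G)^2/3200\bigr\}\ge1/2.
\]
Hence, for a fixed class $\G$, the bound \eqref{eq:main} holds without the term $\rho_n^2$ for all $n,P,\F,\ell,\hat g$, with a constant depending only on $\G$, if and only if $\sup_n\sqrt n\,\Rbar(\G)<\infty$.
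\end{corollary}

\begin{example}[The threshold in Example~\ref{ex:sobolev} is exact]\label{ex:threshold}
Take $P$ uniform and $\gamma<\beta/(2\beta+1)$. Since $\F$ contains the constants in $[0,1]$, we have $\omega_n(r)\ge r\Rad(\G)$ for $r\le1$. For large $n$, Theorem~\ref{thm:lower} thus applies with $r=\Rad(\G)/2$, and $r\gtrsim n^{-\gamma}$ by \eqref{eq:bumps}. Also $\Omega_n(\delta)\lesssim\delta n^{-\gamma}$ by Corollary~\ref{cor:free}, so part~(ii) applies with $\delta$ a small multiple of $n^{-\gamma}$. ERM over the whole Sobolev ball can therefore have regret of order $n^{-2\gamma}$.
\end{example}

\begin{example}[Critical radii alone give no better exponent]
Put $\alpha=1-1/(2\beta)$, let $72n^{-1/2}\le h\le1$, and let $P$ be uniform on $[0,1]$. Let $\F$ be the segment from $0$ to $u:=h^\alpha\one_{[0,h^{2-2\alpha}]}$. Then $\|u\|=h$, and \ref{A3} holds with $c_\infty=1$. Let $\G$ be the $[0,1]$-valued step functions that vanish outside $[0,h^{2-\alpha}]$.

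We may take $\delta_{n,\G}^2=\varepsilon_{\rm nuis}^2=h^{2-\alpha}$, so the nuisance term in \eqref{eq:old} is of order $h^2$. On the other hand, $D_n(u)=h^\alpha h^{2-\alpha}/2=h^2/2$. Theorem~\ref{thm:lower}(i) with $r=h/4$ gives regret of order $h^2$. The case $\beta=1/2$, where $\Rad(\G)=h^2/2$, also shows that $\Rbar(\G)$ cannot be replaced by $\Rad(\G)$ in Corollary~\ref{cor:free}.
\end{example}

\subsection{Two factors that cannot be dropped}

One might hope to simplify \eqref{eq:main} by deleting $\Lambda_n$, or by using $\rho_n^\circ$ in place of $\rho_n$. Both simplifications are false.

\begin{proposition}\label{prop:factors}
There are problems with convex $\F$, a product-structured loss, $L=5$, and $\kappa=1$, of each of the following kinds.
\begin{enumerate}[label=(\roman*)]
\item Both $\F$ and $\G$ are the constants in $[0,1]$, $0\le\hat g\le n^{-1/4}$ for large $n$, and, with probability tending to one,
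$\Reg(\hat f_n;\hat g)=\|\hat f_n-\hat f_0\|^2\ge\log n/(80n)$.
\item For any given integer $H\ge30$ and a suitable $n$, we have $\Lambda_n=1$, $\delta_n=n^{-1/2}$, and $\rho_n^\circ\le2n^{-1/2}$, but $\Reg(\hat f_n;\hat g)\ge H/(400n)$ with probability at least $9/10$.
\end{enumerate}
\end{proposition}

In part~(i), $\delta_n$ and $\rho_n$ are $O(n^{-1/2})$ and $\Lambda_n=O(\log n)$, so \eqref{eq:main} has the correct order. The same problem satisfies the hypotheses of \eqref{eq:old} with $\beta=2$, $\varepsilon_{\rm nuis}=n^{-1/4}$, and radii of order $(\log\log n/n)^{1/2}$. The right-hand side of \eqref{eq:old} is then $O(\log\log n/n)$. That bound therefore requires a factor such as $\Lambda_n$, or a further assumption. This does not affect its applications to H\"older and Sobolev classes, where $\Lambda_n=O(1)$.

\section{Conclusion}

The cost of fitting a nuisance in sample can be computed one direction at a time. In distribution-free form it is $\Rbar(\G)^2$, so the relevant comparison is between $\Rbar(\G)$ and the critical radius of the optimization class. The Donsker-type condition $\Rbar(\G)=O(n^{-1/2})$ is what this comparison requires for parametric targets, and harder targets tolerate larger nuisance classes. We have not treated unbounded classes. We have also not determined the largest possible order of $\rho_n/(\rho_n^\circ\vee\delta_n)$, which by our results is unbounded and at most logarithmic in $n$.

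\appendix

\section{Uniform local concentration with a free nuisance}

\subsection{Tools}

The first lemma collects symmetrization \citep[Lemma~2.3.1]{vw1996}, contraction \citep[Theorem~4.12 and its proof]{lt1991}, and the inequality of \citet{bousquet2002}.

\begin{lemma}[Standard inequalities]\label{lem:tools}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For a bounded class $\mathcal H$, $\ \E\sup_{h\in\mathcal H}(P_n-P)h\le2\Rad(\mathcal H)$.
\item If $T\subset\mathbb R^n$ is bounded and each $\varphi_i$ is $|c_i|$-Lipschitz, then
\[
\E\sup_{t\in T}\sum_i\epsilon_i\varphi_i(t_i)\le\E\sup_{t\in T}\sum_i\epsilon_ic_it_i.
\]
\item If $Ph=0$, $\|h\|\le\sigma$, and $\|h\|_\infty\le B$ on $\mathcal H$, then with probability at least $1-e^{-x}$,
\[
\sup_{h\in\mathcal H}P_nh\le2\,\E\sup_{h\in\mathcal H}P_nh+\sigma\sqrt{2x/n}+2Bx/n.
\]
\end{enumerate}
\end{lemma}

The second lemma is the partition theorem of \citet{bm2022}. We use the form given as the general lower bound for random series of functions in \citet[Theorem~11.7.1]{talagrand2021}, applied to the series $\sum_i\epsilon_if(Z_i)$. Our $\lambda_s(f)$ is written there as $r^{-j_s(A_s(f))}$.

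\begin{lemma}[Partition theorem]\label{lem:partition}
There is a universal $K\ge2$ with the following property. Let $T$ be a finite class of bounded functions, and let $S>0$ satisfy $n\Rad(T)\le S$. There are successively finer partitions $(\mathcal A_s)_{s\ge0}$ of $T$ with $|\mathcal A_s|\le2^{2^s}$, and numbers $\lambda_s(f)>0$ depending only on the cell $A_s(f)\in\mathcal A_s$ containing $f$, such that for all $f\in T$,
\begin{gather}
\bigl\||f'-f''|\wedge\lambda\bigr\|^2\le K2^s\lambda^2/n\qquad\text{for }f',f''\in A_s(f)\text{ and }\lambda=\lambda_s(f),\label{eq:cell}\\
\sum_{s\ge0}2^s\lambda_s(f)\le KS.\label{eq:sum}
\end{gather}
\end{lemma}

Since $(x\wedge\lambda)/\lambda$ is nonincreasing in $\lambda$, \eqref{eq:cell} extends to all $\lambda\ge\lambda_s(f)$. By \eqref{eq:sum}, it holds in particular at the level
\[
\bar\lambda_s:=KS2^{-s},
\]
which does not depend on $f$. Replacing $\lambda_s$ by $\min_{k\le s}\lambda_k$ preserves both properties, so we assume that $\lambda_s(f)$ is nonincreasing in $s$. By refining $\mathcal A_s$ once $2^{2^s}\ge|T|$, we also assume that its cells are singletons for large $s$.

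\subsection{Proof of the local maximal inequality}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
It suffices to let $f$ range over a finite set $T\subset\{f\in\F:\|f-f^\circ\|\le r\}$. By \eqref{eq:star}, $\Rad(T)=\Rad(T-f^\circ)\le\delta r$. Apply Lemma~\ref{lem:partition} with $S=n\delta r$. Choose one element in each cell, and let $\pi_sf$ be the element chosen in $A_s(f)$. Since $n\delta^2\ge1$, there is an integer $s_0\ge0$ with $n\delta^2\le2^{s_0}<2n\delta^2$.

We extend the loss to all $a\in\mathbb R$ by $\ell(z,a,b):=\ell(z,(a\vee0)\wedge1,b)$. This preserves \ref{A1}.

\paragraph{Step 1: a truncated chain.}
Fix $f\in T$ and write $\lambda_s=\lambda_s(f)$. For $s\ge s_0$, define
\[
\Delta_s:=\pi_{s+1}f-\pi_sf,\qquad d_s:=\mathrm{sign}(\Delta_s)\,(|\Delta_s|\wedge2\lambda_s),
\qquad p_{s_0}:=\pi_{s_0}f,\qquad p_{s+1}:=p_s+d_s.
\]
The function $p_s$ depends on $f$ only through $A_s(f)$. The sequence $(p_s)$ is eventually constant, and we call its final value $p(f)$. Both $\pi_sf$ and $\pi_{s+1}f$ lie in $A_s(f)$, and $|d_s|\le2(|\Delta_s|\wedge\lambda_s)$. Hence, by \eqref{eq:cell},
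\begin{equation}\label{eq:norms}
\|d_s\|_\infty\le2\lambda_s,\qquad\|d_s\|\le2\lambda_s\sqrt{K2^s/n}.
\end{equation}

\paragraph{Step 2: directional complexity of the links.}
Put $\zeta:=\delta/(K^2r)$ and, for $s\ge s_0$, $t_s:=\zeta\bar\lambda_s=n\delta^22^{-s}/K\le1$. The function $u:=\zeta\Delta_s$ belongs to $\U$, and $\|u\|\le2\zeta r\le\delta$. By \eqref{eq:cell} at level $\bar\lambda_s$,
\[
\bigl\||u|\wedge t_s\bigr\|^2\le K2^st_s^2/n=\delta^2t_s.
\]
Thus $u$ is feasible in the definition of $\omega_n(\delta,t_s)$. Since $|d_s|\le2\zeta^{-1}(|u|\wedge t_s)$, \eqref{eq:D} gives $D_n(d_s)\le2\zeta^{-1}\omega_n(\delta,t_s)$.

By Lemma~\ref{lem:scaling}, $\omega_n(\delta,t_s)\le2\int_{t_s/2}^{t_s}\omega_n(\delta,t)\,dt/t$, and these intervals do not overlap. The same lemma gives $\omega_n\le\Omega_n$, so $D_n(p_{s_0}-f^\circ)\le(r/\delta)\omega_n(\delta)\le(r/\delta)\Omega_n(\delta)$. Altogether,
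\begin{equation}\label{eq:means}
D_n(p_{s_0}-f^\circ)+\sum_{s\ge s_0}D_n(d_s)\le(1+4K^2)\,\frac r\delta\,\Omega_n(\delta).
\end{equation}

\paragraph{Step 3: concentration along the chain.}
For deterministic bounded functions $p,p'$, put $d=p'-p$ and
\[
X(p,p'):=\sup_{g\in\G}P_n^\epsilon\{\ell_g(\cdot,p')-\ell_g(\cdot,p)\}.
\]
By \ref{A1}, the map $b\mapsto\ell(z,p'(z),b)-\ell(z,p(z),b)$ is $L|d(z)|$-Lipschitz and is bounded in absolute value by $L|d(z)|$. Contraction, conditionally on the sample, gives $\E X(p,p')\le LD_n(d)$. Now apply Lemma~\ref{lem:tools}(iii) to the i.i.d.\ pairs $(Z_i,\epsilon_i)$. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:link}
X(p,p')\le2L\bigl\{D_n(d)+\|d\|\sqrt{x/n}+\|d\|_\infty x/n\bigr\}.
\end{equation}

Let $y\ge1$. As $f$ ranges over $T$, there are at most $2^{2^{s_0}}$ pairs $(f^\circ,p_{s_0})$, and for these we take $x=y2^{s_0+1}$. There are at most $2^{2^{s+1}}$ pairs $(p_s,p_{s+1})$, and for these we take $x=y2^{s+2}$. The total failure probability is at most $\sum_{j\ge0}e^{-y2^j}\le2e^{-y}$.

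Off the failure event, we sum \eqref{eq:link} along the chain. Using \eqref{eq:norms}, \eqref{eq:means}, $\|p_{s_0}-f^\circ\|\le r$, and $\|p_{s_0}-f^\circ\|_\infty\le1$, we get for all $f\in T$ and $g\in\G$
\[
P_n^\epsilon\{\ell_g(\cdot,p(f))-\ell_g(\cdot,f^\circ)\}
\lesssim L\Bigl\{\frac r\delta\Omega_n(\delta)+y(\delta r+\delta^2)+\frac yn\sum_{s\ge s_0}2^s\lambda_s(f)\Bigr\}.
\]
By \eqref{eq:sum}, the terms involving $y$ are $\lesssim y\delta r$. Integrating the tail yields
\begin{equation}\label{eq:chain}
\E\sup_{f\in T,\,g\in\G}P_n^\epsilon\{\ell_g(\cdot,p(f))-\ell_g(\cdot,f^\circ)\}\lesssim L\Bigl\{\frac r\delta\Omega_n(\delta)+\delta r\Bigr\}.
\end{equation}
The same argument applies with $P_n^\epsilon(p'-p)$ in place of $X(p,p')$. These variables have mean zero, so the $D_n$ terms are absent and
\begin{equation}\label{eq:radp}
\Rad(\{p(f):f\in T\})\lesssim\delta r.
\end{equation}

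\paragraph{Step 4: the remainder.}
Fix $f\in T$. For a point $z$, let $k(z)$ be the first $k\ge s_0$ with $|f-\pi_kf|(z)>\lambda_k$, and let $k(z)=\infty$ if there is none. If $s_0\le s\le k(z)-2$, then $|\Delta_s(z)|\le\lambda_s+\lambda_{s+1}\le2\lambda_s$, so $d_s(z)=\Delta_s(z)$. It follows that $p(f)(z)=f(z)$ when $k(z)=\infty$, and that $p_{k-1}(z)=\pi_{k-1}f(z)$ when $s_0<k=k(z)<\infty$. Consequently,
\[
|f-p(f)|(z)\le
\begin{cases}
1+2\sum_{s\ge s_0}\lambda_s,&k(z)=s_0,\\[2pt]
3\sum_{s\ge k(z)-1}\lambda_s,&s_0<k(z)<\infty.
\end{cases}
\]
By \eqref{eq:cell} and Markov's inequality, $P\{k(Z)=k\}\le K2^k/n$. Exchanging the sums and using $\sum_{k\le s+1}2^k\le4\cdot2^s$ gives
\[
P|f-p(f)|\le\frac{K2^{s_0}}n+\frac{12K}n\sum_{s\ge s_0}2^s\lambda_s\lesssim\delta r.
\]
Symmetrization, contraction for the absolute value, and \eqref{eq:radp} now give
\[
\E\sup_{f\in T}P_n|f-p(f)|\le\sup_{f\in T}P|f-p(f)|+2\Rad(T)+2\Rad(\{p(f):f\in T\})\lesssim\delta r.
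\]
Finally, $P_n^\epsilon\{\ell_g(\cdot,f)-\ell_g(\cdot,p(f))\}\le LP_n|f-p(f)|$ for every $g$. Adding this to \eqref{eq:chain} completes the proof.
\end{proof}

\subsection{Peeling and covering}

The next lemma turns Theorem~\ref{thm:max} into a bound that is uniform over radii.

\begin{lemma}[Uniform local concentration]\label{lem:offset}
Assume \ref{A1}. Fix $f^\circ\in\F$, $\nu\in(0,L]$, and $x>0$. With probability at least $1-e^{-x}$, for all $f\in\F$ and $g\in\G$,
\[
\bigl|(P_n-P)\{\ell_g(\cdot,f)-\ell_g(\cdot,f^\circ)\}\bigr|\le\nu\|f-f^\circ\|^2+\frac{CL^2}\nu\Bigl(\delta_n^2+\rho_n^2+\frac xn\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\delta:=\delta_n+\rho_n$ and $\tau^2:=\delta^2+x/n$. Since $\delta>\rho_n$, Lemma~\ref{lem:scaling} gives $\Omega_n(\delta)\le\delta^2$. Let $Y(r)$ be the supremum of the left-hand side over $g\in\G$ and $\|f-f^\circ\|\le r$. The underlying class contains zero, so $Y(r)$ is at most the sum of the two one-sided suprema. Symmetrization and Theorem~\ref{thm:max} give $\E Y(r)\lesssim L\delta r$ for $r\ge\delta$. By Lemma~\ref{lem:tools}(iii), there is a universal $C_1\ge1$ such that, with probability at least $1-e^{-x'}$,
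\[
Y(r)\le C_1L\bigl(\delta r+r\sqrt{x'/n}+x'/n\bigr).
\]
Let $r_j:=2^jr_0$ with $r_0:=12C_1L\tau/\nu\ge\tau$. Use the last display with $r=r_j$ and $x'=x+j+1$, noting that $x'\le4^jn\tau^2$. With probability at least $1-e^{-x}$, for all $j\ge0$,
\[
Y(r_j)\le3C_1L\,4^j\tau r_0=\nu r_j^2/4.
\]
For a given $f$, take the least $j$ with $\|f-f^\circ\|\le r_j$. The bound is at most $\nu\|f-f^\circ\|^2$ if $j\ge1$, and it equals $36C_1^2L^2\tau^2/\nu$ if $j=0$.
\end{proof}

To handle the random center we use a Sudakov-type estimate.

\begin{lemma}[Local covering]\label{lem:cover}
Let $c_0:=12K^2$. For each integer $k\ge0$, the set $\{f\in\F:\|f-f_0\|\le2^kc_0\delta_n\}$ has a $c_0\delta_n$-net $\mathcal N_k\subset\F$ with $\log|\mathcal N_k|\le16K^3kn\delta_n^2$. One may take $\mathcal N_0=\{f_0\}$.
\end{lemma}

\begin{proof}
Let $T$ be a finite subset of a ball in $\F$ of radius $r\ge c_0\delta_n$, centered in $\F$. Apply Lemma~\ref{lem:partition} with $S=n\delta_nr$, and choose $s$ with $8K^3n\delta_n^2\le2^s<16K^3n\delta_n^2$. Suppose $f',f''$ share a cell of $\mathcal A_s$. Since $|f'-f''|\le1$, \eqref{eq:cell} at level $\bar\lambda_s$ gives
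\[
\|f'-f''\|^2\le(1\vee\bar\lambda_s^{-2})\bigl\||f'-f''|\wedge\bar\lambda_s\bigr\|^2
\le(\bar\lambda_s^2+1)\frac{K2^s}n\le\frac{r^2}8+16K^4\delta_n^2<\frac{r^2}4.
\]
An $r/2$-separated subset of the ball therefore has at most $2^{2^s}\le\exp(16K^3n\delta_n^2)$ elements, and a maximal one is an $r/2$-net. Iterating $k$ times proves the claim.
\end{proof}

\section{Proofs of main results}

\subsection{Proof for Section~\ref{sec:blueprint}}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
Let $\zeta\in(0,1]$, and let $u$ be feasible for $\omega_n(r,t)$. Then $\|\zeta u\|\le\sqrt\zeta\,r$, and $|\zeta u|\wedge\zeta t=\zeta(|u|\wedge t)$ has norm at most $\sqrt\zeta\,r\sqrt{\zeta t}$. Hence
\[
\omega_n(r,\zeta t)\ge\omega_n(\sqrt\zeta\,r,\zeta t)\ge\zeta\,\omega_n(r,t).
\]
The outer inequality is the first monotonicity claim. Integrating the second inequality against $dt/t$ gives $\Omega_n(\sqrt\zeta\,r)\ge\zeta\Omega_n(r)$, which is the other claim. In particular $\omega_n(r,t)\ge t\omega_n(r)$, so $\Omega_n\ge\omega_n$ and $\rho_n\ge\rho_n^\circ$.

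By \eqref{eq:D}, $\omega_n(r,t)\le t\wedge\omega_n(r)$. Thus $\rho_n\le1$, and we may assume $\rho_n^\circ<1$. Take $h\in(\rho_n^\circ,1)$ and $r:=2h\log(e/h)\ge h$. Since $\U$ is star-shaped, $\omega_n(r)/r$ is nonincreasing, so $\omega_n(r)\le hr$. Splitting the integral at $t=h^2$ gives
\[
\Omega_n(r)\le h^2+2hr\log(1/h)\le r^2.
\]
Hence $\rho_n\le2h\log(e/h)$. Let $h\downarrow\rho_n^\circ$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a fixed center.} Work on the event of Lemma~\ref{lem:offset} for a pair $(f^\circ,x)$, with $\nu=\kappa/4$. Insert $\ell_{\hat g}(\cdot,f^\circ)$ in \eqref{eq:basic} and apply the lemma to $\hat f_n$ and to $\hat f_0$. Since $\|\hat f_n-f^\circ\|^2\le2\|\hat f_n-\hat f_0\|^2+2\|\hat f_0-f^\circ\|^2$,
\[
\Reg(\hat f_n;\hat g)\le\frac\kappa2\|\hat f_n-\hat f_0\|^2+\frac{3\kappa}4\|\hat f_0-f^\circ\|^2+\frac{CL^2}\kappa\Bigl(\delta_n^2+\rho_n^2+\frac xn\Bigr).
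\]
By \ref{A2}, the first term is at most half the regret. Therefore
\begin{equation}\label{eq:center}
\Reg(\hat f_n;\hat g)\le\frac{3\kappa}2\|\hat f_0-f^\circ\|^2+\frac{2CL^2}\kappa\Bigl(\delta_n^2+\rho_n^2+\frac xn\Bigr).
\end{equation}

\emph{Step 2: a union bound over centers.} Use Step~1 for each $k\ge0$ and each $f^\circ\in\mathcal N_k$, with $x=\log(1/\eta)+k+2+\log|\mathcal N_k|$. The total failure probability is at most $\eta\sum_ke^{-k-2}\le\eta/2$. If $N:=N(\delta_n,\F,L^2(P))$ is finite, use Step~1 also at each point of a $2\delta_n$-net of $\F$ that is contained in $\F$ and has at most $N$ points, with $x=\log(2N/\eta)$. All these events hold together with probability at least $1-\eta$, and none involves $\hat g$.

\emph{Step 3: conclusion.} Let $k\ge0$ be the least integer with $\|\hat f_0-f_0\|\le2^kc_0\delta_n$. Then $k+2\lesssim\log(e+\|\hat f_0-f_0\|/\delta_n)$. In \eqref{eq:center}, choose $f^\circ\in\mathcal N_k$ within $c_0\delta_n$ of $\hat f_0$. Lemma~\ref{lem:cover}, together with $n\delta_n^2\ge1$ and $\kappa\le L$, gives \eqref{eq:main} with the first expression in $\Lambda_n$. Choosing $f^\circ$ in the global net gives it with the second.

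Finally, take $f^\circ=f_0\in\mathcal N_0$ in \eqref{eq:center}, and combine it with
\[
\|\hat f_n-f_0\|^2\le2\kappa^{-1}\Reg(\hat f_n;\hat g)+2\|\hat f_0-f_0\|^2
\]
to obtain \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
We absorb the weights into a change of distribution, as is common in the theory of uniform Donsker classes \citep{gz1991}. Fix points $z_1,\dots,z_n$ and a unit vector $a\in\mathbb R^n$. Let $I_1,\dots,I_n$ be i.i.d.\ indices with $\Pr(I_j=i)=q_i:=(a_i^2+1/n)/2$, and put $S_i:=\sum_j\epsilon_j\one\{I_j=i\}$.

We have $\E S_i^2=nq_i\ge1/2$ and $\E S_i^4\le nq_i+3(nq_i)^2\le5(nq_i)^2$. By H\"older's inequality,
\[
\E|S_i|\ge(\E S_i^2)^{3/2}(\E S_i^4)^{-1/2}\ge\sqrt{nq_i/5}\ge|a_i|\sqrt{n/10}.
\]
The law of $(S_i)$ is unchanged by flipping the sign of any coordinate. The points $z_{I_1},\dots,z_{I_n}$ are i.i.d., so Jensen's inequality and contraction give
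\[
n\Rbar(\G)\ge\E\sup_g\sum_iS_ig(z_i)\ge\E\sup_g\sum_i\epsilon_i(\E|S_i|)g(z_i)\ge\sqrt{\frac n{10}}\ \E\sup_g\sum_i\epsilon_ia_ig(z_i).
\]
Apply this conditionally on the sample, with $z_i=Z_i$ and $w(Z_i)=\sqrt n\,\|w\|_na_i$. Since $\E\|w\|_n\le\|w\|$, we get $D_n(w)\le\sqrt{10}\,\|w\|\Rbar(\G)$.

It follows that $\omega_n(r,t)\le r\sqrt{10t}\,\Rbar(\G)$ and $\Omega_n(r)\le2\sqrt{10}\,r\Rbar(\G)$. The remaining claims follow from the definition of $\rho_n$ and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interp}]
Put $\alpha:=1-1/(2\beta)\in[0,1)$. The inequality $\|u\|_\infty\le c_\infty\|u\|^\alpha$ extends from $\F-\F$ to $\U$. We claim that
\begin{equation}\label{eq:interp}
\Omega_n(r)\lesssim B_nr^{\theta+\alpha(1-\theta)}.
\end{equation}
Let $u$ be feasible for $\omega_n(r,t)$, and put $w:=|u|\wedge t$. If $\theta>0$, use $\|w\|\le r\sqrt t$ and $\|w\|_\infty\le c_\infty r^\alpha$, and integrate $t^{\theta/2-1}$. If $\theta=\alpha=0$, use $\|w\|_\infty\le t$.

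Suppose now that $\theta=0<\alpha$. If $\|u\|_\infty\le t$, then $\|u\|=\|w\|\le r\sqrt t$, and so $\|w\|_\infty\le c_\infty r^\alpha t^{\alpha/2}$. Otherwise $t<\|u\|_\infty\le c_\infty r^\alpha$. In either case,
\[
\|w\|_\infty\le c_\infty r^\alpha t^{\alpha/2}+t\,\one\{t<c_\infty r^\alpha\}.
\]
The integral of the right-hand side against $dt/t$ is at most $(1+2/\alpha)c_\infty r^\alpha$. This proves \eqref{eq:interp}. The bound on $\rho_n$ follows because $2-\theta-\alpha(1-\theta)=(2\beta+1-\theta)/(2\beta)$.

Cases (i) and (iii) are \eqref{eq:D} and Corollary~\ref{cor:free}. For (ii), let $1/q+1/q'=1/2$. By H\"older's inequality, an $L^q$-bracket of size $t$ for $\G$ gives an $L^2$-bracket of size at most $t\|w\|_{L^{q'}}$ for the class $\{(z,\epsilon)\mapsto\epsilon w(z)g(z)\}$. This class has envelope $|w|$, and $\|w\|\le\|w\|_{L^{q'}}$. The bracketing maximal inequality \citep[Theorem~2.14.2]{vw1996} therefore yields
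\[
D_n(w)\lesssim\frac{\|w\|_{L^{q'}}}{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(t,\G,L^q(P))}\,dt.
\]
It remains to note that $\|w\|_{L^{q'}}\le\|w\|^{1-2/q}\|w\|_\infty^{2/q}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By convexity, $\U=\F-\F$. Choose $f_0,f_1\in\F$ such that $u:=f_1-f_0$ has $\|u\|\le r$ and $D_n(u)>r^2$. The variable $X:=\sup_gP_n(\xi ug)$ has mean $D_n(u)$. Replacing observation $i$ by an independent copy changes $X$ by at most $\{|u(Z_i)|+|u(Z_i')|\}/n$. The Efron--Stein inequality gives $\mathrm{Var}(X)\le2r^2/n$, and hence
\[
\Pr(X\le3r^2/4)\le32/(nr^2)\le1/10.
\]
Let $\hat g$ attain the supremum defining $X$ to within $r^2/4$. Put $\mu:=r^2/(20P|u|)$, which is at most $1$ by \eqref{eq:D}. By two applications of Markov's inequality, with probability at least $7/10$,
\begin{equation}\label{eq:event}
P_n(\xi u\hat g)\ge r^2/2,\qquad\|u\|_n^2\le10r^2,\qquad\mu P_n|u|\le r^2/2.
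\end{equation}

\emph{Part (i).} Take $v=\mu\,\mathrm{sign}(u)$. For every $g$ and $t\in[0,1]$, $R(f_0+tu;g)=t^2\|u\|^2+tr^2/20$. Thus $\hat f_0=f_0$, and \ref{A2} holds with $\kappa=1$. The empirical risk at $f_0+tu$ is
\[
t^2\|u\|_n^2+t\{\mu P_n|u|-2P_n(\xi u\hat g)\}.
\]
On \eqref{eq:event}, its derivative is at most $20tr^2-r^2/2$, which is negative for $t<1/40$. Every minimizer therefore has $t\ge1/40$, and regret at least $r^2/800$.

\emph{Part (ii).} With $v=0$, we have $R(f;g)=\|f-f_0\|^2$. On \eqref{eq:event}, the empirical risk at $f_0+u/20$ is at most $10r^2/400-r^2/20=-r^2/40$. Hence every empirical risk minimizer satisfies $P_n\{\xi\hat g(\hat f_n-f_0)\}\ge r^2/80$.

Let $W\ge0$ be the supremum of $P_n\{\xi g(f-f_0)\}$ over $g\in\G$ and $f\in\F$ with $\|f-f_0\|\le\delta$. Theorem~\ref{thm:max}, applied to the loss $(z,a,b)\mapsto ab$ at radius $\delta$, gives $\E W\le C\{\delta^2+\Omega_n(\delta)\}$. This is at most $r^2/400$ if $c$ is small enough, and then $\Pr(W\ge r^2/80)\le1/5$. With probability at least $7/10-1/5=1/2$, we conclude that $\|\hat f_n-f_0\|>\delta$.
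\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Put $r:=\Rbar(\G)/2$, and choose $P$ with $\Rad(\G)>r$. For the class of constants in $[0,1]$, $\omega_n(r)=r\Rad(\G)>r^2$. Apply Theorem~\ref{thm:lower}(i), and let $\F$ be the resulting segment. For this class $\Rad(\U,\delta)\le\delta/\sqrt n$, so $\delta_n=n^{-1/2}$ is admissible. Also $\Lambda_n=1$, because $\hat f_0=f_0$.

This proves the first claim. If $\sqrt n\,\Rbar(\G)$ is unbounded, that claim rules out a regret bound of order $1/n$ at $\eta=1/4$. The converse is Corollary~\ref{cor:free}, since $\delta_n^2\ge1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factors}(i)]
Let $Z=(\sigma_1,\dots,\sigma_m)$ consist of $m=\lceil n^{1/5}\rceil$ independent random signs, and put $h:=\frac12\sqrt{\log n/(5n)}$. Define
\[
\psi_k(a):=(h-|a-(2k-1)h|)_+,\qquad
\ell(z,a,b):=(a-b)^2+\sum_{k=1}^m\sigma_k\psi_k(a).
\]
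The tent functions $\psi_k$ do not overlap. Hence the loss is Lipschitz, has product structure, and has population risk $(a-b)^2$. In particular $\hat f_0=\hat g$.

Let $\hat k$ minimize the sample mean $\bar\sigma_k$, and put $V:=-\bar\sigma_{\hat k}$ and $\hat g:=(2\hat k-2)h$. Then $\hat g+h\le2mh\le n^{-1/4}$ for large $n$. The moderate-deviation estimate for the binomial law gives $\Pr(\bar\sigma_k\le-2h)=n^{-1/10+o(1)}$. By independence over $k$, $V\ge2h$ with probability tending to one.

On that event, the empirical risk at $\hat g+h$ is $h^2-Vh\le-Vh/2$. The function $\sum_k\psi_k$ is $1$-Lipschitz and vanishes at $\hat g$, so the empirical risk at any $a$ is at least $-V|a-\hat g|$. Therefore $|\hat f_n-\hat g|\ge h/2$, and the regret is at least $h^2/4=\log n/(80n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factors}(ii)]
\emph{Step 1: construction.} Define $J_1:=1$, $m_s:=(50HJ_s)^2$, and $J_{s+1}:=2^{m_s}J_s$. Form a rooted tree with levels $1,\dots,H$ whose nodes are disjoint finite sets, called blocks. A block at level $s$ has $m_s$ points. If $s<H$, it has one child for each of its subsets, and that subset is the child's label. Level $s$ thus has $J_s$ blocks. Let $\mathcal Z$ be the union of the blocks, let $P$ be uniform on $\mathcal Z$, and let $n:=|\mathcal Z|$.

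Each path $B_1,\dots,B_H$ from the root to a leaf defines a \emph{path function} $u=\sum_s\one_{B_s}/m_s$, with $Pu=H/n$. Let $\F$ be the convex hull of zero and the path functions. Let $\G$ consist of the indicators of sets $A_1\cup\dots\cup A_H$ such that, for some path, $A_s$ is the label of $B_{s+1}$ for $s<H$, and $A_H$ is any subset of $B_H$. Use the loss \eqref{eq:loss} with $f_0=0$ and $v=1/10$. Then $R(f;g)=\|f\|^2+Pf/10$, so $\hat f_0=0$, $\kappa=1$, and $\Lambda_n=1$.

\emph{Step 2: block averages.} Put $M_z:=\#\{i:Z_i=z\}$ and $W_z:=\sum_{i:Z_i=z}\xi_i$. Over a block of size $m$, the averages of $W_z$, $M_z$, and $(W_z)_+$ have means $0$, $1$, and at least $\frac12(1-1/n)^{n-1}>1/6$, respectively. Each has variance at most $2/m$ by the Efron--Stein inequality. Let $\mathcal E$ be the sum, over all blocks, of the absolute deviations of these three averages from their means. Then
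\[
\E\,\mathcal E\le3\sum_sJ_s\sqrt{2/m_s}<1/10.
\]

\emph{Step 3: the radii.} Every path function satisfies $n|P_n(\xi u)|\le\mathcal E$. Hence $\Rad(\U)\le1/n$, and $\delta_n=n^{-1/2}$ is admissible.

Fix a path function $u$, with blocks $B_s$ and labels $A_s$. Suppose the path of $g\in\G$ shares exactly its first $k$ blocks with that of $u$. Then $g=\one_{A_s}$ on $B_s$ for $s<k$, and $g=0$ on $B_s$ for $s>k$. The block $B_k$ contributes at most $1+\mathcal E$ to $nP_n(\xi ug)$. Therefore
\[
nD_n(u)\le\sum_{s<H}\frac1{m_s}\E\Bigl|\sum_{z\in A_s}W_z\Bigr|+1+\E\,\mathcal E\le\sum_{s<H}m_s^{-1/2}+\frac{11}{10}\le2.
\]
Since $D_n$ is a seminorm, $\omega_n(r)\le4/n$ for all $r$. Thus $\rho_n^\circ\le2n^{-1/2}$.

\emph{Step 4: the regret.} Starting at the root, choose $A_s:=\{z\in B_s:W_z>0\}$ at each level and move to the child with that label. This defines $\hat g\in\G$ and a path function $\hat u$. The event $\mathcal E\le1$ has probability at least $9/10$. On it, every path function satisfies $nP_nu\le H+1$ and $nP_nu^2\le(H+1)/20$, while $nP_n(\xi\hat u\hat g)\ge H/6-1$. For $H\ge30$ this gives
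\[
nP_n\ell_{\hat g}(\cdot,\hat u)\le\tfrac3{20}(H+1)-\tfrac H3+2\le-\tfrac H{10}.
\]
Write $\hat f_n=t\bar u$, where $t\in[0,1]$ and $\bar u$ is a convex combination of path functions. Then $nP_n\ell_{\hat g}(\cdot,\hat f_n)\ge-2t(H+1)$, which forces $t\ge1/40$. The regret is at least $tP\bar u/10\ge H/(400n)$.
\end{proof}

\end{document}
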